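\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Var}[1]{{\rm Var}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\av}[2]{\langle #1, #2\rangle}

\title{Discrete memoryless channels with cost constraints:\\
a short proof of the dispersion theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Kostina--Verd\'u expansion of the
maximum code size at a fixed average error probability. The channel is
memoryless with finite alphabets, and each codeword obeys a separable cost
constraint set above the minimum cost. The third-order term is at most
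$\frac12\log n+O(1)$ if the dispersion is positive, at most $O(n^{1/3})$ if it
is zero, and in both cases at least $-\frac{k-1}{2}\log n+O(1)$, where $k$ is
the support size of an input distribution that achieves capacity and
dispersion. That distribution need not be unique. The converse uses just two
product output distributions: the capacity-achieving one, and a perturbation of
it read off from the dual of the linear program that defines the dispersion.
It needs neither a net of output distributions nor the quadratic decay of
mutual information.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper revisits the asymptotics of $M^\star(n,\epsilon,\beta)$, the largest
number of messages that $n$ uses of a discrete memoryless channel (DMC) can
convey with average error probability $\epsilon\in(0,1)$ when no codeword may
cost more than $\beta$ per letter. Throughout, the alphabets are finite and
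$\beta$ exceeds the cost of the cheapest letter. Write
\begin{equation}
\log M^\star(n,\epsilon,\beta)
= nC(\beta)-\sqrt{nV(\beta)}\,Q^{-1}(\epsilon)+\theta(n),
\label{eq:intro}
\end{equation}
where $C(\beta)$ and $V(\beta)$ are the capacity-cost and dispersion-cost
functions and $Q$ is the standard Gaussian tail function.

Without a cost constraint, expansions of this form go back to Strassen
\cite{strassen} and were developed by Polyanskiy, Poor and Verd\'u \cite{ppv}.
Hayashi \cite{hayashi} allowed a cost constraint and obtained
$\theta(n)=o(\sqrt n)$. Kostina and Verd\'u \cite[Theorem~4]{kv} proved that if
the constraint is active and the capacity-achieving input distribution is
unique, with $k$ letters in its support, then
\begin{equation}
-\frac{k-1}{2}\log n+O(1)\le\theta(n)\le\frac12\log n+O(1)
\label{eq:intro2}
\end{equation}
when $V(\beta)>0$, and that the same holds with upper bound $O(n^{1/3})$ when
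$V(\beta)=0$. Under further regularity conditions, an achievability result of
Moulin \cite{moulin12} meets the upper bound in \eqref{eq:intro2}.

The upper bound is the difficult half, because the classical step of splitting
a code by type loses too large a multiple of $\log n$. Tomamichel and Tan
\cite{tt} avoided that loss for unconstrained channels. They compare the
channel with a mixture of product distributions, indexed by an $n^{-1/2}$-net
of the output simplex and carrying Gaussian weights. The proof in \cite{kv}
adopts this mixture, treats types near and far from the optimum separately, and
rests on a general theorem about minimizing distribution functions over a
metric space. Both proofs pay for the weights with the quadratic decay of
mutual information away from its maximizers. That property is delicate: Cao and
Tomamichel \cite{cao} identified gaps in its proofs in \cite{strassen,ppv} and
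gave a complete one that covers linear constraints (see also \cite{cheng}). A
weighted family of reference outputs and a quadratic estimate are also used in
the recent work of Baghali Khanian et al.\ \cite{khanian} on classical--quantum
channels. That work and the one by Fang and Song \cite{fang} determine the
coefficient of $n^{1/3}$ for channels without cost.

Here we prove the theorem of \cite{kv}, without its uniqueness assumption,
using only two product output distributions. With the capacity-achieving output
distribution as the reference, the mean and the variance of the information
density are \emph{linear} in the type of the codeword, and $V(\beta)$ is the
value of a linear program. The multipliers of that program give one direction
in which to perturb the reference. For every admissible codeword whose variance
is more favorable than $V(\beta)$, this perturbation lowers the mean in
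proportion to the advantage, up to an error quadratic in the step size. All
other codewords keep the unperturbed reference. A step of order $n^{-1/2}$
gives the converse for $V(\beta)>0$, and a step $n^{-1/3}$ gives it for
$V(\beta)=0$. Since the estimate holds for all admissible types at once, we
need no net, no quadratic decay, no neighborhood of the optimum and no
minimization theorem. For achievability we keep the constant composition codes
of \cite{hayashi,kv}, but express the error bound as a single distribution
function. One quantile estimate then serves both halves of the theorem, whether
or not the dispersion vanishes. Apart from elementary facts, we quote only
Farkas' lemma and the Berry--Esseen theorem.

Several ingredients have precedents. Perturbing the capacity-achieving
distributions by $O(n^{-1/2})$ is an idea of Moulin \cite{moulin17}, who used
it to bound the constant term for unconstrained channels under positive
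dispersion and nonlattice assumptions; see also \cite{yavas}. The description
of the dispersion as the extremum of a linear function on a polytope is also in
\cite{moulin17}. A related first-order cancellation of the variance at the
target quantile appears in \cite{lownoise} for quantum capacity, and the effect
of a change of reference on the standard deviation is bounded in
\cite[Sec.~5.3]{khanian} much as it is here. Our contribution is to obtain the
perturbation from linear programming duality, which makes it valid for all
admissible types with no regularity conditions.

Section~\ref{sec:btilted} recalls the $\mathsf b$-tilted information density
and derives the dual inequality. Section~\ref{sec:bounds} contains the two
nonasymptotic bounds, and Section~\ref{sec:asymptotic} the main theorem. The
appendices complete the proofs.

\section{$\mathsf b$-tilted information density}
\label{sec:btilted}

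Let $W$ be a channel from a finite set $\mathcal A$ to a finite set
$\mathcal B$, with rows $W_x=W(\cdot|x)$. Let
$\mathsf b\colon\mathcal A\to[0,\infty]$ be a cost function, and fix a finite
$\beta>\beta_{\min}=\min_x\mathsf b(x)$. Letters of infinite cost can never be
used, so we delete them, and then we delete the outputs that no remaining
letter can produce. Logarithms are natural.

For a distribution $P$ and a function $g$ on the same set, put
$\av{P}{g}=\sum_x P(x)g(x)$. An input distribution $P$ has output distribution
$PW$ and mutual information $I(P)$. For every distribution $q$ on $\mathcal B$,
\begin{equation}
\sum_x P(x)D(W_x\|q)=I(P)+D(PW\|q).
\label{eq:golden}
\end{equation}
Define
\begin{equation}
\mathcal P=\{P\colon\av{P}{\mathsf b}\le\beta\},\qquad
C(\beta)=\max_{P\in\mathcal P}I(P),
\end{equation}
and let $\Pi\subseteq\mathcal P$ be the set of maximizers. The function
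$C(\cdot)$ is concave and nondecreasing on $[\beta_{\min},\infty)$, so it has a
supporting line at $\beta$, with some slope $\lambda\ge0$. Consequently, every
input distribution $P$ satisfies
\begin{equation}
I(P)-\lambda\left(\av{P}{\mathsf b}-\beta\right)\le C(\beta).
\label{eq:support}
\end{equation}
When $C'(\beta)$ exists, as in \cite{kv}, $\lambda=C'(\beta)$.

Fix $P^\star\in\Pi$, let $q^\star=P^\star W$, and write
$\imath_q(x;y)=\log\frac{W(y|x)}{q(y)}$.

\begin{defn}[$\mathsf b$-tilted information density \cite{kv}]
For $x\in\mathcal A$ and $y\in\mathcal B$,
\begin{equation}
\jmath(x;y,\beta)=\imath_{q^\star}(x;y)-\lambda(\mathsf b(x)-\beta).
\end{equation}
\end{defn}

Denote by $d(x)=D(W_x\|q^\star)$ and $v(x)$ the mean and the variance of
$\imath_{q^\star}(x;Y)$ when $Y\sim W_x$. The following optimality conditions
are known (cf.\ \cite[Theorem~1 and Corollary~2]{kv}); we prove them to keep
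the argument self-contained.

\begin{thm}
\label{thm:kkt}
In the setting above:
\begin{enumerate}[a)]
\item $q^\star$ is positive on $\mathcal B$, and $\av{P}{d}\le C(\beta)$ for
all $P\in\mathcal P$.
\item $\Pi=\{P\in\mathcal P\colon PW=q^\star,\ \av{P}{d}=C(\beta)\}$.
\item If $X\sim P\in\Pi$ and $Y$ is the channel output, then
$\jmath(X;Y,\beta)$ has mean $C(\beta)$ and variance $\av{P}{v}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{appx:kkt}.
\end{proof}

Fix $\epsilon\in(0,1)$. Let $\eta=-1$ if $\epsilon\le\frac12$ and $\eta=1$
otherwise, and define $V(\beta)$ by
\begin{equation}
\eta V(\beta)=\max_{P\in\Pi}\eta\av{P}{v}.
\label{eq:V}
\end{equation}
Thus $V(\beta)$ is the smallest variance over $\Pi$ for $\epsilon\le\frac12$
and the largest for $\epsilon>\frac12$. It does not depend on $\epsilon$ if
$\Pi$ is a single point. By Theorem~\ref{thm:kkt}b), $q^\star$ is the same for
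every choice of $P^\star$, and from now on we take $P^\star$ to attain the
maximum in \eqref{eq:V}.

Theorem~\ref{thm:kkt}b) also shows that \eqref{eq:V} is a linear program. Its
dual is the key to the converse.

\begin{cor}
\label{cor:dual}
There exist $\mu\in\mathbb R$ and $f\colon\mathcal B\to\mathbb R$ with
$\av{q^\star}{f}=0$ such that, for all $P\in\mathcal P$,
\begin{equation}
\eta\big(\av{P}{v}-V(\beta)\big)
\le\av{PW}{f}+\mu\big(C(\beta)-\av{P}{d}\big).
\label{eq:dual}
\end{equation}
\end{cor}
\begin{proof}
We use the affine form of Farkas' lemma \cite[Corollary~7.1h]{schrijver}: if a
finite system of affine inequalities $h_j\le0$ on $\mathbb R^m$ has a solution,
and an affine function $g$ is nonpositive at every solution, then
$g\le\sum_j c_jh_j$ on $\mathbb R^m$ for some constants $c_j\ge0$.

Let $g(P)$ be the left side of \eqref{eq:dual}. Let the system consist of the
constraints defining $\mathcal P$ and the equations $PW-q^\star=0$ and
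$C(\beta)-\av{P}{d}=0$. Each equation counts as two inequalities, so its
multiplier may have either sign. The solution set is $\Pi$, where $g\le0$ by
\eqref{eq:V}. For $P\in\mathcal P$, the terms $c_jh_j$ that come from the
constraints defining $\mathcal P$ are nonpositive. Dropping them leaves
\[
g(P)\le\av{PW-q^\star}{f}+\mu\big(C(\beta)-\av{P}{d}\big)
\]
for some $f$ and $\mu$. Adding a constant to $f$ does not change the right
side, so we can arrange that $\av{q^\star}{f}=0$.
\end{proof}

\begin{example}
If the rows of $W$ are linearly independent, one can take $\mu=0$ and any
solution $f$ of the linear equations $\av{W_x}{f}=\eta(v(x)-V(\beta))$,
$x\in\mathcal A$.
\end{example}

\section{Nonasymptotic bounds}
\label{sec:bounds}

Write $W^n$, $q^n$ and $P^n$ for $n$-fold products. Call $x^n\in\mathcal A^n$
\emph{admissible} if $\frac1n\sum_{i}\mathsf b(x_i)\le\beta$, that is, if its
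type (empirical distribution) lies in $\mathcal P$.

\begin{defn}
An $(n,M,\epsilon,\beta)$ code consists of an encoder and a decoder, both
possibly randomized. The encoder maps a message $U$, uniform on
$\{1,\dots,M\}$, to an input $X^n$ of $W^n$ that is almost surely admissible.
The decoder maps the output $Y^n$ to an estimate $\hat U$ with
$\mathbb P[\hat U\ne U]\le\epsilon$. The largest $M$ for which such a code
exists is $M^\star(n,\epsilon,\beta)$.
\end{defn}

For a positive distribution $q$ on $\mathcal B$, let
\begin{equation}
S_q(x^n)=\sum_{i=1}^n\imath_q(x_i;Y_i),
\end{equation}
where the $Y_i\sim W_{x_i}$ are independent. The distribution of this sum
depends on $x^n$ only through its type.

The first bound is Wolfowitz's converse \cite{wolfowitz}, specialized to an
equal mixture of two product distributions.

\begin{thm}[Converse]
\label{thm:C}
Let $q,\bar q$ be positive distributions on $\mathcal B$, let $t\in\mathbb R$,
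and let $\delta>0$. Suppose that every admissible $x^n$ satisfies
\begin{equation}
\max\big\{\Prob{S_q(x^n)\le t},\,\Prob{S_{\bar q}(x^n)\le t}\big\}
\ge\epsilon+\delta.
\label{eq:Chyp}
\end{equation}
Then $\log M^\star(n,\epsilon,\beta)\le t+\log\frac2\delta$.
\end{thm}
\begin{proof}
Given an $(n,M,\epsilon,\beta)$ code, let $G$ be the event that
$W^n(Y^n|X^n)\le e^t(q^n+\bar q^n)(Y^n)$. By \eqref{eq:Chyp},
$\Prob{G}\ge\epsilon+\delta$. Hence
\begin{align*}
\delta&\le\mathbb P[G,\ \hat U=U]\\
&\le\frac1M\sum_{m,\,y^n}e^t(q^n+\bar q^n)(y^n)\,P_{\hat U|Y^n}(m|y^n)
\le\frac{2e^t}{M},
\end{align*}
where the second step bounds $W^n$ using $G$ and then sums out the codeword.
\end{proof}

The second bound is a constant composition form of the dependence testing bound
of \cite{ppv}. Writing such a bound with an auxiliary independent random
variable is a known device; see, e.g., \cite{scarlett}.

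\begin{thm}[Achievability]
\label{thm:A}
Let $x^n$ be admissible, let $T$ be the set of sequences of the same type, and
suppose that $p=(P^\star)^n(T)>0$. Let $N$ be a unit-mean exponential random
variable independent of $S=S_{q^\star}(x^n)$. If $\Prob{S-N\le t}\le\epsilon$,
then
\begin{equation}
\log M^\star(n,\epsilon,\beta)\ge t+\log p.
\end{equation}
\end{thm}
\begin{proof}
Draw $M=\lceil pe^t\rceil$ codewords independently and uniformly from $T$. The
uniform distribution on $T$ is pointwise at most $(P^\star)^n/p$, so the
distribution of the channel output is at most $(q^\star)^n/p$. Say that a
codeword $c^n$ \emph{passes} if $\sum_i\imath_{q^\star}(c_i;y_i)>t$, where
$y^n$ is the output. The decoder picks the first codeword that passes, or an
arbitrary one if none does.

The transmitted codeword fails to pass with probability $\Prob{S\le t}$. Any
other codeword is independent of the output, so given its value $c^n\in T$, it
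passes with probability at most
\[
\frac1p\sum_{y^n\colon c^n\text{ passes}}(q^\star)^n(y^n)
=\frac1p\,\E{e^{-S}1\{S>t\}}.
\]
Since $M-1\le pe^t$, the error probability averaged over codebooks is at most
\[
\Prob{S\le t}+\E{e^{t-S}1\{S>t\}}=\Prob{N\ge S-t}\le\epsilon.
\]
Some codebook does at least as well as the average.
\end{proof}

\section{Asymptotic analysis}
\label{sec:asymptotic}

\subsection{Assumptions}

We need only the conditions already in force:
\begin{enumerate}[(i)]
\item The channel is $W^n$, and $\mathcal A$ and $\mathcal B$ are finite.
\item Every codeword satisfies $\frac1n\sum_i\mathsf b(x_i)\le\beta$, where
$\beta_{\min}<\beta<\infty$.
\item The average error probability $\epsilon\in(0,1)$ is fixed.
\end{enumerate}
Constants, including those implied by $O(\cdot)$, may depend on $W$,
$\mathsf b$, $\beta$, $\epsilon$ and $P^\star$, but not on $n$ or on a
codeword.

\subsection{Dispersion}

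\begin{thm}
\label{thm:main}
Assume (i)--(iii). Let $P^\star$ be a capacity-achieving input distribution
that attains \eqref{eq:V}, let $k=|\mathrm{supp}(P^\star)|$, and let $Y^\star$
be the channel output for the input $X^\star\sim P^\star$. Then
\begin{align}
C(\beta)&=\E{\jmath(X^\star;Y^\star,\beta)},\label{eq:mainC}\\
V(\beta)&=\Var{\jmath(X^\star;Y^\star,\beta)},\label{eq:mainV}
\end{align}
and the remainder in the expansion
\[
\log M^\star(n,\epsilon,\beta)
=nC(\beta)-\sqrt{nV(\beta)}\,Q^{-1}(\epsilon)+\theta(n)
\]
obeys
\begin{align}
\theta(n)&\ge-\frac{k-1}{2}\log n+O(1),\label{eq:lower}\\
\theta(n)&\le
\begin{cases}
\frac12\log n+O(1), & V(\beta)>0,\\
O(n^{1/3}), & V(\beta)=0.
\end{cases}
\label{eq:upper}
\end{align}
\end{thm}

\begin{proof}
Identities \eqref{eq:mainC} and \eqref{eq:mainV} follow from
Theorem~\ref{thm:kkt}c). Both bounds on $\theta(n)$ use the quantile estimate
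of Appendix~\ref{appx:quantile}.

{\it Converse.} Appendix~\ref{appx:C} proves \eqref{eq:upper} by applying
Theorem~\ref{thm:C} to $q^\star$ and $q^\star(1+sf)$, where $f$ comes from
Corollary~\ref{cor:dual} and $s$ is small.

{\it Achievability.} Appendix~\ref{appx:A} proves \eqref{eq:lower} by applying
Theorem~\ref{thm:A} to a type obtained by rounding $P^\star$.
\end{proof}

\begin{remark}
A unique capacity-achieving distribution attains \eqref{eq:V} trivially, so
Theorem~\ref{thm:main} contains \cite[Theorem~4]{kv}. It also covers the case
of several such distributions, which \cite{kv} describes in a remark.
\end{remark}

\begin{remark}
Because \eqref{eq:upper} holds for every $\epsilon\in(0,1)$, it implies the
strong converse under (i) and (ii). The separate results of \cite{kv} on
abstract alphabets and on joint source-channel coding are not treated here, nor
is the sharper achievability bound of \cite{moulin12}.
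\end{remark}

\section{Conclusion}

For a finite-alphabet DMC with a cost constraint above the minimum cost, two
product output distributions suffice for the third-order converse
\eqref{eq:upper}. The linear inequality \eqref{eq:dual} replaces the local
analysis of mutual information near its maximizers. It also explains the two
remainders. A perturbation of size $s$ costs $O(1+ns^2)$. If $V(\beta)>0$, a
step of order $n^{-1/2}$ cancels any gain from a more favorable variance. If
$V(\beta)=0$, a gain of $O(1/s)$ may survive, and balancing it against $ns^2$
gives $n^{1/3}$.

\appendices

\section{Proof of Theorem \ref{thm:kkt}}
\label{appx:kkt}

In the appendices we abbreviate $C=C(\beta)$ and $V=V(\beta)$.

a) Fix $x\in\mathcal A$ and $0<\alpha<1$. Let $P_\alpha$ be the mixture of
$P^\star$, with weight $1-\alpha$, and the point mass at $x$, with weight
$\alpha$. By \eqref{eq:golden},
$\sum_{x'}P^\star(x')D(W_{x'}\|P_\alpha W)\ge C$, and therefore
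\[
I(P_\alpha)\ge(1-\alpha)C+\alpha D(W_x\|P_\alpha W).
\]
On the other hand,
$\av{P_\alpha}{\mathsf b}-\beta\le\alpha(\mathsf b(x)-\beta)$, so
\eqref{eq:support} gives
\[
I(P_\alpha)\le C+\alpha\lambda(\mathsf b(x)-\beta).
\]
Hence $D(W_x\|P_\alpha W)\le C+\lambda(\mathsf b(x)-\beta)$. Letting
$\alpha\downarrow0$,
\begin{equation}
d(x)-\lambda(\mathsf b(x)-\beta)\le C.
\label{eq:kkt}
\end{equation}
In particular, $d$ is finite. Since every output can be produced by some
letter, $q^\star$ is positive. Averaging \eqref{eq:kkt} with respect to
$P\in\mathcal P$ gives $\av{P}{d}\le C$.

b) By \eqref{eq:golden}, $I(P)=\av{P}{d}-D(PW\|q^\star)$. In view of a), a
distribution $P\in\mathcal P$ has $I(P)=C$ exactly when $\av{P}{d}=C$ and
$PW=q^\star$.

c) Given $X=x$, the variance of $\jmath(X;Y,\beta)$ is $v(x)$, and its mean is
the left side of \eqref{eq:kkt}. For $P\in\Pi$, the average of that left side
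is at least $\av{P}{d}=C$, so it equals $C$ on the support of $P$. The law of
total variance completes the proof.

\section{Auxiliary result on the quantiles of a sum of independent random
variables}
\label{appx:quantile}

Let $\Phi=1-Q$ and $z=\Phi^{-1}(\epsilon)=-Q^{-1}(\epsilon)$, and note that
$z=\eta|z|$. For a random variable $S$ with standard deviation $\sigma(S)$, put
\begin{equation}
\tau(S)=\E{S}+z\,\sigma(S).
\end{equation}
The next lemma places the $\epsilon$-quantile of a sum within a constant of
$\tau(S)$, however small the variance. It merges the familiar Berry--Esseen and
Chebyshev estimates (cf.\ \cite[Lemma~5]{tt}).

\begin{lemma}
\label{lemma:quantile}
For each $L>0$ there is a constant $K=K(\epsilon,L)>0$ with the following
property. If $S$ is a finite sum of independent random variables $Z_i$ such
that
\begin{equation}
\E{|Z_i-\E{Z_i}|^3}\le L\,\Var{Z_i}<\infty,
\label{eq:third}
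\end{equation}
then
\begin{align}
\Prob{S\le\tau(S)-K}&\le\epsilon,\label{eq:qlow}\\
\Prob{S\le\tau(S)+K}&\ge\epsilon+\frac1{\sigma(S)+K}.\label{eq:qup}
\end{align}
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(S)$. For $\sigma>0$ and all real $r$, the Berry--Esseen
theorem \cite[Ch.~XVI.5, Theorem~2]{feller} states that
\[
\big|\Prob{S\le\E{S}+r\sigma}-\Phi(r)\big|
\le\frac6{\sigma^3}\sum_i\E{|Z_i-\E{Z_i}|^3}.
\]
By \eqref{eq:third}, the right side is at most $6L/\sigma$. Let $\phi_0>0$ be
the minimum of $\Phi'$ on $[z-1,z+1]$, and let $a=(6L+1)/\phi_0$.

If $\sigma\ge a$, then $\Phi(z+a/\sigma)-\epsilon$ and
$\epsilon-\Phi(z-a/\sigma)$ are both at least $(6L+1)/\sigma$. Taking
$r=z\pm a/\sigma$ proves \eqref{eq:qlow} and \eqref{eq:qup} for every $K\ge a$.

If $\sigma<a$ and $K>a|z|$, Chebyshev's inequality gives
\[
\Prob{|S-\tau(S)|\ge K}\le\frac{a^2}{(K-a|z|)^2}.
\]
Choose $K\ge a$ so large that the right side is at most
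$\min\{\epsilon,\,1-\epsilon-1/K\}$. Both claims follow.
\end{proof}

Condition \eqref{eq:third} holds whenever $|Z_i|\le L/2$ almost surely.

\section{Proof of the converse part of Theorem \ref{thm:main}}
\label{appx:C}

Take $f$ and $\mu$ from Corollary~\ref{cor:dual}, let $F=\max_y|f(y)|$, and fix
$s_0>0$ with $s_0F\le\frac12$ and $s_0\mu\le1$. For $0\le s\le s_0$, define
\begin{equation}
q_s(y)=q^\star(y)\big(1+sf(y)\big).
\end{equation}
This is a probability distribution, since $\av{q^\star}{f}=0$ and
$q_s\ge q^\star/2>0$.

Let $x^n$ be any admissible sequence, let $P\in\mathcal P$ be its type, and put
\[
u=\av{P}{v},\qquad w=\eta(u-V),\qquad S_s=S_{q_s}(x^n).
\]
Then $S_0$ has mean $n\av{P}{d}$ and variance $nu$, and
\begin{equation}
S_s=S_0-\sum_{i=1}^n\log\big(1+sf(Y_i)\big).
\label{eq:Ss}
\end{equation}
For $|r|\le\frac12$ we have $\log(1+r)\ge r-r^2$ and $|\log(1+r)|\le2|r|$. The
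first of these inequalities gives
\begin{align}
\tfrac1n\E{S_s}
&\le\av{P}{d}-s\av{PW}{f}+F^2s^2\notag\\
&\le\av{P}{d}+s\mu\big(C-\av{P}{d}\big)-sw+F^2s^2\label{eq:m1}\\
&\le C-sw+F^2s^2,\label{eq:m2}
\end{align}
where
\begin{itemize}
\item \eqref{eq:m1} is Corollary~\ref{cor:dual};
\item \eqref{eq:m2} uses $s\mu\le1$ and $\av{P}{d}\le C$.
\end{itemize}
By the second inequality and independence, the sum in \eqref{eq:Ss} has
standard deviation at most $2Fs\sqrt n$. The triangle inequality for standard
deviations then gives
\begin{equation}
\big|\sigma(S_s)-\sqrt{nu}\big|\le2Fs\sqrt n.
\label{eq:sd}
\end{equation}
Apply \eqref{eq:m2} and \eqref{eq:sd} at $s$ if $w>0$, and at $0$ if $w\le0$.
With $w^+=\max\{w,0\}$, we obtain in either case
\begin{align}
\min\{\tau(S_0),\tau(S_s)\}
\le{}& nC+\big[z\sqrt{nu}-nsw^+\big]\notag\\
&+nF^2s^2+2|z|Fs\sqrt n.
\label{eq:key}
\end{align}

We now choose $s$. Neither of the choices below depends on $x^n$, and both
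satisfy $s\le s_0$ for large $n$.

If $V>0$, let $s=|z|/\sqrt{nV}$. Since
\[
z\big(\sqrt{nu}-\sqrt{nV}\big)
=\frac{\sqrt n\,|z|\,w}{\sqrt u+\sqrt V}\le nsw^+,
\]
the bracket in \eqref{eq:key} is at most $z\sqrt{nV}$. The last two terms of
\eqref{eq:key} are constants.

If $V=0$, let $s=n^{-1/3}$. Now $w=\eta u$, so the bracket is at most
\[
|z|\sqrt{nw^+}-s\,nw^+\le\frac{z^2}{4s}=\frac{z^2}{4}n^{1/3}.
\]
The last two terms of \eqref{eq:key} are $O(n^{1/3})$.

Thus, for large $n$ and all admissible $x^n$,
\begin{equation}
\min\{\tau(S_0),\tau(S_s)\}\le nC+z\sqrt{nV}+\rho_n,
\label{eq:uniform}
\end{equation}
where $\rho_n$ does not depend on $x^n$, and is $O(1)$ if $V>0$ and
$O(n^{1/3})$ if $V=0$.

Because $q^\star/2\le q_s\le1$, there is a constant $L$ such that
$|\imath_{q_s}(x;y)|\le L/2$ whenever $W(y|x)>0$ and $0\le s\le s_0$. So
Lemma~\ref{lemma:quantile} applies to $S_0$ and $S_s$ with the same constant
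$K$, and both sums have standard deviation at most $L\sqrt n$. By
\eqref{eq:qup} and \eqref{eq:uniform}, condition \eqref{eq:Chyp} holds for the
pair $q^\star,q_s$ with
\[
t=nC+z\sqrt{nV}+\rho_n+K,\qquad\delta=\frac1{L\sqrt n+K}.
\]
Theorem~\ref{thm:C} yields
\[
\log M^\star(n,\epsilon,\beta)\le nC+z\sqrt{nV}+\rho_n+\tfrac12\log n+O(1),
\]
which is \eqref{eq:upper}.

\section{Proof of the achievability part of Theorem \ref{thm:main}}
\label{appx:A}

Let $x_0$ be a cheapest letter in the support of $P^\star$. Put
$n_x=\lfloor nP^\star(x)\rfloor$ for $x\ne x_0$ and
$n_{x_0}=n-\sum_{x\ne x_0}n_x$. Let $x^n$ contain each letter $x$ exactly $n_x$
times. The rounding only moves mass to $x_0$ from letters that cost at least as
much, so $x^n$ is admissible. Also, $|n_x-nP^\star(x)|\le k$ for all $x$, and
for large $n$ the counts are positive exactly on the support of $P^\star$.

Stirling's bounds $\sqrt m\,(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$, valid for
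$m\ge1$, show that the probability $p$ in Theorem~\ref{thm:A} satisfies
\[
p=n!\prod_x\frac{P^\star(x)^{n_x}}{n_x!}
\ge e^{-k}n^{-\frac{k-1}2}\prod_x\left(\frac{nP^\star(x)}{n_x}\right)^{n_x},
\]
where the products run over the support. In the last product, the factors with
$x\ne x_0$ are at least $1$. The remaining factor is at least
$(1-k/n_{x_0})^{n_{x_0}}$, which tends to $e^{-k}$. Hence
\begin{equation}
\log p\ge-\frac{k-1}{2}\log n+O(1).
\label{eq:p}
\end{equation}

The variable $S-N$ in Theorem~\ref{thm:A} is a sum of $n+1$ independent terms.
Of these, $n$ are uniformly bounded, and $-N$ has variance $1$ and a finite
third absolute moment. So \eqref{eq:third} holds with some $L$ independent of
$n$. Since $\av{P^\star}{d}=C$ and $\av{P^\star}{v}=V$,
\begin{align*}
\E{S-N}&=\sum_x n_xd(x)-1=nC+O(1),\\
\Var{S-N}&=\sum_x n_xv(x)+1=nV+O(1).
\end{align*}
The inequality $|\sqrt r-\sqrt{r'}|\le\sqrt{|r-r'|}$ then gives, whether or not
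$V$ vanishes,
\[
\tau(S-N)=nC+z\sqrt{nV}+O(1).
\]
By \eqref{eq:qlow}, Theorem~\ref{thm:A} applies with $t=\tau(S-N)-K$. Together
with \eqref{eq:p}, this proves \eqref{eq:lower}.

\end{document}
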